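# Approximation Thresholds of Uncapacitated Single Allocation p-Hub Center Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how closely the metric uncapacitated single allocation p-hub center problem (USApHCP) can be approximated in polynomial time for a fixed rational discount factor $\alpha\in[0,1]$. Assuming P ≠ NP, we prove that the best possible ratio is exactly $4/(2-\alpha+\alpha^2)$ for $\alpha\le 3-2\sqrt2$ and exactly $5/3$ for $\alpha=1$. For the remaining values of $\alpha$ we give bounds that differ by less than 8%.

In two closely related settings we determine the threshold for every $\alpha$. If the algorithm may open $2p$ hubs, the best possible ratio is
$$\min\left\{\frac{4+3\alpha+\alpha^2}{2+\alpha+\alpha^2},\ \frac{6+4\alpha}{3+\alpha+\alpha^2+\alpha^3}\right\},$$
and no larger constant multiple of $p$ improves it. The same function is the threshold of the star p-hub center problem with exactly $p$ hubs. For $\alpha=1$ this closes the known gap between $3/2$ and $5/3$ for the star problem.

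**Keywords:** hub location, radius formulation, approximation algorithms, hardness of approximation

## 1 Introduction

A hub network sends each shipment from its origin to a hub, over a discounted link to a second hub, and on to its destination. The *p-hub center problem*, introduced by Campbell 1994, asks for the network with $p$ hubs whose longest trip is shortest. We study the *single allocation* version without capacities (USApHCP), which is NP-hard (Kara and Tansel 2000, Ernst et al. 2009).

Jütte, Gavriliouk, and Hamacher 2007 strengthened the *radius formulation* of this problem by several classes of facets. Their work leads to the question of how much any efficient method can find out about the optimal network. Their facets do not contain the objective variable, and so cannot settle this question (remark 2.1). We work instead with the constraints that couple the radii of different hubs.

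Approximation guarantees have mainly been studied at the two extreme discount factors. For $\alpha=0$ the problem is the p-center problem, whose threshold is 2 (Hsu and Nemhauser 1979, Hochbaum and Shmoys 1985). For $\alpha=1$, counting only trips between distinct nodes, Chen et al. 2016a gave a $5/3$-approximation and proved hardness below $4/3$. In the *star* variant of Yaman and Elloumi 2012, hubs communicate through a given central node. For this variant with $\alpha=1$, Liang 2013 obtained the bounds $5/4$ and $7/2$, and Chen et al. 2016b narrowed them to $3/2$ and $5/3$ (see also Benedito, Melo, and Pedrosa 2022).

Wang et al. 2021 give further bounds for undiscounted single allocation problems under several objectives. We could not consult their full text, so an overlap at the single value $\alpha=1$ cannot be excluded. For $0<\alpha<1$ we know of no earlier tight bound.

Let $V$ be a set of $n$ nodes with a rational metric $d$, and let $2\le p<n$. Fix a rational $\alpha\in[0,1]$ and put $\beta:=1-\alpha$. A *network* consists of a set $H\subseteq V$ of hubs and an allocation of every other node (*spoke*) to one hub. A hub and its spokes form a *cluster*. The *radius* $r_k$ is the largest distance from hub $k$ to a node of its cluster. As in the radius formulation, the cost of the network is
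$$z=\max_{k,m\in H}\ (r_k+r_m+\alpha d_{km}), \tag{1}$$
where $k=m$ is allowed. Let $z^*$ be the least cost with $p$ hubs. By the triangle inequality, promoting a spoke to a hub of radius zero lengthens no trip. It therefore suffices to find networks with at most $p$ hubs.

For an integer $K\ge1$, let $\tau_K(\alpha)$ be the infimum of all $\gamma$ such that a polynomial algorithm always finds a network with at most $Kp$ hubs and cost at most $\gamma z^*$. Thus $\tau_1$ is the ordinary approximation threshold.

In the star problem, a node $c$ is given and exactly $p$ hubs are chosen from $V\setminus\{c\}$. Each hub $k$ is joined to $c$ by a link of length $\alpha d_{kc}$, and the remaining nodes are allocated to hubs. The cost is the diameter of the resulting tree. We denote its approximation threshold by $\tau_{\rm star}(\alpha)$.

Define
$$\rho(\alpha):=\min\left\{\frac{4+3\alpha+\alpha^2}{2+\alpha+\alpha^2},\ \frac{6+4\alpha}{3+\alpha+\alpha^2+\alpha^3}\right\},\qquad
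\sigma(\alpha):=\min\left\{\frac{4}{2-\alpha+\alpha^2},\ \frac{16+4\alpha}{7+\alpha+3\alpha^2+\alpha^3}\right\}.$$

**Theorem 1.1** *Assume P ≠ NP, and let $\alpha\in[0,1]$ be rational.*

*(i) $\tau_K(\alpha)=\rho(\alpha)$ for every $K\ge2$.*

*(ii) $\tau_{\rm star}(\alpha)=\rho(\alpha)$.*

*(iii) $\rho(\alpha)\le\tau_1(\alpha)\le\sigma(\alpha)$. In particular, $\tau_1(1)=5/3$.*

*(iv) If $\alpha\le3-2\sqrt2\approx0.1716$, then $\tau_1(\alpha)=\sigma(\alpha)=4/(2-\alpha+\alpha^2)$.*

*The upper bounds are attained by deterministic algorithms and need no complexity assumption.*

| $\alpha$ | 0 | 0.1 | 0.2 | 1/3 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|---|---|
| $\rho$ | 2 | 2.043 | 2.071 | 2.091 | 2.094 | 2.011 | 1.858 | 5/3 |
| $\sigma$ | 2 | 2.094 | 2.174 | 9/4 | 2.216 | 2.068 | 1.876 | 5/3 |

The thresholds are not monotone in $\alpha$. For $0<\alpha<(\sqrt5-1)/2$ we have $\rho(\alpha)>2$, so USApHCP is strictly harder to approximate than at either extreme. For $0<\alpha\le3-2\sqrt2$, doubling the number of hubs strictly improves the best guarantee, while any further constant factor does not.

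We do not determine $\tau_1(\alpha)$ for $3-2\sqrt2<\alpha<1$. The quotient $\sigma/\rho$ is largest at $\alpha=1/3$, where it equals $99/92$.

Section 2 gives the algorithms. Section 3 prepares a family of hard covering instances. Section 4 uses them to prove the lower bounds in (i)–(iii), and section 5 proves the lower bound in (iv).

## 2 Approximation algorithms

**Remark 2.1** Let all distances equal 1, so that $z^*=2$. Average the allocation and radius vectors of all networks that put every spoke on a single hub. The average has $r_k=1/n$ for every $k$, and it satisfies every valid linear inequality that does not contain $z$. The value $z=\alpha+2/n$ then satisfies all constraints $z\ge r_k+r_m+\alpha d_{km}$. Hence, even with all such inequalities added, the relaxed radius formulation has a worst-case gap of at least $2/\alpha$, which exceeds $\sigma(\alpha)$.

Fix an optimal network. Let $h$ be a hub of largest radius, and let $b$ be that radius. There are polynomially many candidates for $(z^*,h,b)$. Our algorithms try them all and return the cheapest network found that has a permitted number of hubs. We may therefore assume that the triple is known. We scale so that $z^*=1$, which gives $b\le1/2$.

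Let $V':=\{v:d_{hv}>b\}$. For $v\in V'$, let $s_v\le b$ be the radius of the optimal cluster containing $v$. By (1) and the triangle inequality, the choice $\theta_v=s_v$ satisfies
$$b+\beta\theta_v+\alpha d_{hv}\le1\qquad\forall\,v\in V', \tag{2}$$
$$\beta(\theta_u+\theta_v)+\alpha d_{uv}\le1\qquad\forall\,u\ne v\in V'. \tag{3}$$

Given numbers $\theta_v\in[0,b]$ for $v\in V'$ and a number $L\ge b$, the *sweep* builds a network as follows.

1. Make $h$ a hub, and allocate to it all nodes within distance $L$.
2. While some node $v$ is unallocated, make $v$ a hub, and allocate to it all unallocated nodes within distance $2\theta_v$.

Step 2 is the p-center heuristic of Hochbaum and Shmoys 1985, with node-dependent radii as in Plesník 1987. The idea of balancing one large hub against a greedy cover appears, for $\alpha=1$, in Chen et al. 2016a, 2016b.

We run the sweep with three values $L_i$. The numbers $t_i$ serve only in the analysis:
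$$
\begin{aligned}
L_0&=b, & t_0&=b,\\
L_1&=\frac{2(1-b)}{1+\alpha^2}, & t_1&=\frac{\beta(1-b)}{1+\alpha^2},\\
L_2&=b+(1+\alpha)t_2,\qquad & t_2&=\frac{1-(1+\alpha)b}{1+\alpha^2}.
\end{aligned}
$$
Since $b\le 1/2$, we have $L_i\ge b$ and $t_i\ge0$. Put $\Phi_i:=L_i+1-b+(1+\alpha)t_i$.

**Lemma 2.2** *Let the numbers $\theta_v\in[0,b]$ satisfy (2).*

*(i) If they satisfy (3), then for some $i$ both the cost of run $i$ and $\Phi_i$ are at most $\rho(\alpha)$.*

*(ii) If $\beta\theta_v+\alpha d_{uv}\le1$ for all $u\neq v\in V'$, then some run has cost at most $\sigma(\alpha)$.*

**Proof:** Every hub $v\ne h$ of run $i$ has $\theta_v\le t_i$. For $i=0$ this is clear. For $i=1,2$ we have $\alpha L_i+\beta t_i=1-b$, so (2) gives
$$\beta\theta_v+\alpha d_{hv}\le\beta t_i+\alpha L_i .$$
As $d_{hv}>L_i$, the claim follows if $\beta>0$. If $\beta=0$, no such hub exists.

From $r_v\le 2\theta_v$ and (2) we now obtain
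$$r_v+\alpha d_{hv}\le1-b+(1+\alpha)t_i. \tag{4}$$
So in (1), the pair $(h,h)$ contributes at most $2L_i$, and a pair $(h,v)$ contributes at most $\Phi_i$. A pair $(v,v)$ contributes at most $4\theta_v\le1+2t_i$. We also record the identity
$$1-b+(1+\alpha)t_1=L_1. \tag{5}$$
Finally, for any $\kappa>0$, equating an increasing and a decreasing function of $b$ shows that
$$\min\{1+\kappa b,\ 2L_1\}\le\frac{4(1+\kappa)}{4+\kappa(1+\alpha^2)}. \tag{6}$$

*ad (i):* By (3), two distinct hubs other than $h$ contribute at most $1+2(1+\alpha)t_i$. Hence run $i$ costs at most
$$U_i:=\max\{2L_i,\ \Phi_i,\ 1+2(1+\alpha)t_i\}.$$
Using $b\le1/2$ and (5), we find
$$U_0=1+2(1+\alpha)b,\qquad U_1=2L_1,\qquad U_2=1+2(1+\alpha)t_2.$$
Since $(1+\alpha)b+(1+\alpha^2)t_2=1$, we have $\min\{b,t_2\}\le1/(2+\alpha+\alpha^2)$. Thus $\min\{U_0,U_2\}$ is at most the first term of $\rho$. By (6) with $\kappa=2+2\alpha$, $\min\{U_0,U_1\}$ is at most the second term.

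*ad (ii):* Two distinct hubs $u,v\ne h$ with $\theta_u\le\theta_v$ contribute at most $4\theta_v+1-\beta\theta_v$. So run 0 costs at most $1+(3+\alpha)b$.

By (4) and (5), every hub $k$, including $h$, satisfies $r_k+\alpha d_{hk}\le1+\alpha b$ in run 0 and $r_k+\alpha d_{hk}\le L_1$ in run 1. By the triangle inequality through $h$, these runs cost at most $2+2\alpha b$ and $2L_1$, respectively.

The last two bounds meet at $b=\beta/(2-\alpha+\alpha^2)$, where they equal the first term of $\sigma$. Inequality (6) with $\kappa=3+\alpha$ gives the second term. □

It remains to choose $\theta$ so that the sweep opens few hubs.

**Theorem 2.3 (p hubs)** *A network with $p$ hubs and cost at most $\sigma(\alpha)z^*$ can be found in polynomial time.*

**Proof:** Let $\theta_v$ be the largest number in $[0,b]$ that satisfies (2) and $\beta\theta_v+\alpha d_{uv}\le1$ for all $u\in V'\setminus\{v\}$. Then $\theta_v\ge s_v$. Once the sweep has processed a hub, all nodes of that hub's optimal cluster are allocated. So at most one hub is opened per optimal cluster. Lemma 2.2(ii) bounds the cost. □

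**Theorem 2.4 (2p hubs)** *A network with at most $2p-1$ hubs and cost at most $\rho(\alpha)z^*$ can be found in polynomial time.*

**Proof:** A *ball* is a pair $(k,r)$ with $k\in V$, $r\in\{d_{ki}:i\in V\}$ and $r\le b$. Introduce a variable $y_{kr}$ for each ball. For $v\in V'$, introduce a variable $x_{vkr}$ whenever $d_{vk}\le r$ and $b+\beta r+\alpha d_{hv}\le1$. Write $X_v(r):=\sum_k\sum_{r'\ge r}x_{vkr'}$, and consider the system
$$\sum_{k,r}x_{vkr}=1,\qquad 0\le x_{vkr}\le y_{kr},\qquad y\ge 0,\qquad\sum_{k,r}y_{kr}\le p-1, \tag{7}$$
$$X_u(r)+X_v(r')\le1\qquad\text{if }u\ne v\text{ and }\beta(r+r')+\alpha d_{uv}>1. \tag{8}$$
Here $r$ and $r'$ range over the ball radii, so the system has polynomial size. By (2) and (3), the optimal clusters other than that of $h$ give a solution. Compute any solution.

*Cost:* Following the filtering method of Lin and Vitter 1992, let $\theta_v$ be the largest ball radius with $X_v(\theta_v)>1/2$. Some variable $x_{vkr}$ with $r=\theta_v$ is positive, so (2) holds. Since $X_u(\theta_u)+X_v(\theta_v)>1$, constraints (8) imply (3). Hence lemma 2.2(i) applies.

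*Number of hubs:* By the maximality of $\theta_v$, the balls $(k,r)$ with $x_{vkr}>0$ and $r\le\theta_v$ have total $y$-value at least $1/2$. For different hubs of step 2, these families of balls are disjoint. Indeed, if a later hub $u$ shared such a ball with an earlier hub $v$, then $d_{uv}\le2\theta_v$, and $u$ would already have been allocated. So step 2 opens at most $2(p-1)$ hubs. □

**Theorem 2.5 (Star networks)** *The star problem has a polynomial $\rho(\alpha)$-approximation with exactly $p$ hubs.*

**Proof:** Scale the optimum to 1, and call $r_k+\alpha d_{kc}$ the *load* of hub $k$. In an optimal tree, let $g$ be a hub of largest load $\lambda_g$. Among the other hubs, let $\lambda$ be the largest load, and let $h$ have the largest radius $b$. Then $\lambda_g+\lambda\le1$ and $b\le\lambda\le1/2$.

Let $w$ be a farthest node of the cluster of $g$. Let $r'$ be the largest distance from $g$ to a node of that cluster other than $w$, or zero if there is none. By enumeration, we may assume that all these data are known.

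Allocate to $g$ the node $w$ and all nodes other than $h$ and $c$ within distance $r'$ of $g$. This cluster contains the optimal cluster of $g$ and has load $\lambda_g$. Its internal paths have length at most $d_{gw}+r'\le1$.

Apply the sweep to the remaining nodes other than $c$. Take $\theta_v$ to be the largest number in $[0,b]$ with
$$\beta\theta_v+\alpha d_{vc}\le\lambda .$$
The optimal radius $s_v$ satisfies this inequality, so $\theta_v\ge s_v$. As in theorem 2.3, the sweep opens at most $p-1$ hubs.

Since $2\lambda\le1$, inequalities (2) and (3) hold with each distance $d_{km}$ replaced by $d_{kc}+d_{cm}\ge d_{km}$. The proof of lemma 2.2(i) uses inter-hub lengths only through (2), (3) and $d_{hv}>L_i$. It therefore bounds all paths among the nodes of the sweep.

In run $i$, hub $h$ has load at most $\lambda+L_i-b$, and the other hubs of the sweep have load at most $\lambda+(1+\alpha)t_i$. Adding $\lambda_g$ to either bound gives at most $\Phi_i$. This covers all paths to $c$ and to the cluster of $g$.

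If fewer than $p$ hubs are open, promote unused optimal hubs. Each has load at most $\lambda\le\lambda_g$, so the same bounds hold. □

## 3 Layered covering systems

All reductions start from a 3-CNF formula $\varphi$. We rely on two published constructions.

**Lemma 3.1 (Feige 1998; Feige, Lovász, and Tetali 2004)** *For every $\varepsilon>0$ there is a constant $D_0$ with the following property. In polynomial time, $\varphi$ can be mapped to a family $\mathcal S$ of $D_0$-element sets whose union $U$ has $D_0t$ points. If $\varphi$ is satisfiable, then $t$ of the sets cover $U$. Otherwise, for every $j$, any $j$ sets leave at least $(\exp(-j/t)-\varepsilon)|U|$ points uncovered.*

The bound is usually written with $(1-1/t)^j$, for $j\le c_0t$ and an arbitrary constant $c_0$. Taking $c_0$ and $t$ large gives the form above. By replicating points, $D_0$ can be replaced by any multiple of itself.

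**Lemma 3.2 (Dinur et al. 2005)** *Let $q\ge2$ be an integer, let $\eta>0$ be a sufficiently small rational, and put $\mu:=1/(q-\eta)$. In polynomial time, $\varphi$ can be mapped to a weighted hypergraph with edges of size at most $q+1$ and the following properties.*

*(i) The vertices are the pairs $(x,T)$ with $T\subseteq R_x$. Here $x$ ranges over a constant number $l$ of disjoint sets $Y_1,\dots,Y_l$, and the label sets $R_x$ have bounded size.*

*(ii) The weight of $(x,T)$ is $w_x\,\mu^{|T|}(1-\mu)^{|R_x\setminus T|}$, where $w_x=1/(l|Y_i|)$ for $x\in Y_i$.*

*(iii) If $\varphi$ is satisfiable, there are labels $\pi(x)\in R_x$ such that $\{(x,T):\pi(x)\in T\}$ is a vertex cover.*

*(iv) Otherwise, every vertex set that contains no edge has weight less than $\eta$.*

This is the construction in theorem 4.1 and lemmas 4.2 and 4.3 of the arXiv version, with all sets $T$ complemented.

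We combine the two by the layered product that Chuzhoy et al. 2005 used for the asymmetric k-center problem. The partition into groups is an additional feature, needed in section 5. A set *dominates* a node if it contains a neighbor of that node.

**Proposition 3.3** *For every $\varepsilon>0$ there is a $D_0$ such that the following holds for every fixed multiple $D$ of $D_0$ and every fixed $q\ge2$. In polynomial time, $\varphi$ can be mapped to an integer $N$ and a graph with layers $A,B,E$, whose edges join $A$ to $B$ and $B$ to $E$. The layer $B$ has $DN$ nodes and is partitioned into groups of size $q$. Each node of $B$ has a neighbor in $A$, and each node of $E$ has between $1$ and $q+1$ neighbors.*

*If $\varphi$ is satisfiable, then*

- *(Y1) some $N$ nodes of $A$ dominate $B$;*
- *(Y2) some $C\subseteq B$ with $|C|\le(D/q+\varepsilon)N$ dominates $E$ and meets every group.*

*If $\varphi$ is unsatisfiable, then*

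- *(N1) any $j$ nodes of $A$ leave at least $(\exp(-j/N)-\varepsilon)|B|$ nodes of $B$ undominated;*
- *(N2) every subset of $B$ that dominates $E$ has at least $(1-\varepsilon)|B|$ nodes.*

*A disjoint union of copies of this system has the same properties, with $N$ multiplied by the number of copies.*

**Proof:** Apply lemma 3.2 with $\eta\le\varepsilon$ so small that $\mu\le1/q+\varepsilon/D$.

*Removing the weights:* Choose a multiple $M$ of $q$ such that $\mu M$ is an integer. For $0\le i<q$, let $I_i\subseteq\mathbb Z_M$ consist of the $\mu M$ consecutive residues starting at $iM/q$. These sets cover $\mathbb Z_M$, because $\mu>1/q$.

Form a multiset $\Omega$ of pairs $(x,\omega)$, where $\omega:R_x\to\mathbb Z_M$, with multiplicities proportional to $w_xM^{-|R_x|}$. Since $l$ and $|R_x|$ are bounded, $\Omega$ can be taken of polynomial size. Put $W:=\Omega\times\{0,\dots,q-1\}$. A group consists of the $q$ elements that belong to one member of $\Omega$.

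The map $(x,\omega,i)\mapsto(x,\omega^{-1}(I_i))$ sends the uniform distribution on $W$ to the vertex weights. Define an edge set $\mathcal E$ on $W$ by choosing, in all possible ways, one preimage of each vertex of an original edge.

If $\varphi$ is satisfiable, the preimage of the cover in (iii) is a vertex cover of size $\mu|W|$. It meets every group, since $\omega(\pi(x))$ lies in some $I_i$. If $\varphi$ is unsatisfiable, the complement of any vertex cover maps to a set containing no edge. By (iv), this complement has fewer than $\eta|W|$ elements.

*The product:* Take $(U,\mathcal S)$ from lemma 3.1 with sets of size $D$, and put
$$A:=\mathcal S\times W,\qquad B:=U\times W,\qquad E:=U\times\mathcal E,\qquad N:=t|W|.$$
Join $(S,w)$ to $(u,w)$ if $u\in S$, and join $(u,w)$ to $(u,e)$ if $w\in e$. Each set $\{u\}\times W$ inherits the groups of $W$.

Properties (Y2) and (N2) follow by considering each $u$ separately, and (Y1) by considering each $w$ separately. For (N1), suppose that $j_w$ of the chosen nodes have second coordinate $w$. At least $\sum_w(\exp(-j_w/t)-\varepsilon)|U|$ nodes are undominated, and convexity gives the claim. The same arguments apply to disjoint unions. □

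We say that a node *reaches* $e\in E$ if it is $e$ itself, a neighbor of $e$, or a node of $A$ adjacent to a neighbor of $e$.

**Corollary 3.4** *For every constant $K\ge1$, the parameters can be chosen so that, with $\ell:=2N$, the following hold.*

*(i) If $\varphi$ is satisfiable, the sets in (Y1) and (Y2) have at most $\ell$ nodes in total.*

*(ii) Otherwise, no set of at most $K\ell$ nodes reaches all of $E$.*

**Proof:** Take $\varepsilon\le\exp(-2K)/3$ and $q=2D$. Then (i) is immediate. For (ii), replace each chosen node of $B\cup E$ by a node of $A$ that reaches everything it reaches. By (N1), the resulting set dominates at most $(1-2\varepsilon)|B|$ nodes of $B$. By (N2), these do not dominate $E$. □

We call such a system *$K$-hard with budget $\ell$*. A disjoint union of copies is again $K$-hard, and the budgets add up.

## 4 Lower bounds for all discount factors

**Theorem 4.1 (Many-scale instances)** *Let $\alpha\in[0,1]$ be rational, $K\ge1$ and $\delta>0$. It is NP-hard to distinguish instances with $z^*\le1$ from instances in which every network with at most $Kp$ hubs costs at least $\rho(\alpha)-\delta$.*

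**Remark 4.2** The instance arranges hard covering systems around an imaginary center, with systems of smaller radius farther out. A network can absorb the inner systems into one large cluster. It then pays for the trip between that cluster and the first system it has not absorbed.

**Proof:** Let $J$ be a large constant, and take a $4JK$-hard system with budget $\ell$. Add a node $o$ adjacent to all of $A$. We call the resulting graph a *tower* and the nodes of $E$ its *leaves*. Corollary 3.4 gives two properties.

- (T1) If $\varphi$ is satisfiable, there is a set of at most $1+\ell$ non-leaves that dominates all other nodes.
- (T2) Otherwise, for any set of at most $4JK\ell$ nodes, some leaf is at least two edges away from every leaf in the set and at least three edges away from every non-leaf in the set.

For (T2), note that a non-leaf within two edges of a leaf reaches it.

*Construction:* Suppose first that $\alpha>0$. Put
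$$b:=\frac1{2+\alpha+\alpha^2}\ \text{ if }\alpha\le\sqrt2-1,\qquad b:=\frac{3-\alpha^2}{2(3+\alpha+\alpha^2+\alpha^3)}\ \text{ otherwise.}$$
Then $0<b<1/2$. The number $\bar\rho:=1+2(1+\alpha)b$ equals the first or the second term of $\rho(\alpha)$, respectively, so $\bar\rho\ge\rho(\alpha)$.

For each *scale* $s\in\{b/J,2b/J,\dots,b\}$, take two towers whose edges have length $s$. On these towers define
$$f(v):=\frac{1/2-s}{\alpha}\ \text{ for non-leaves},\qquad f(v):=\frac{1/2-s}{\alpha}+s\ \text{ for leaves}.$$
Let $d^T$ be the path distance, which is infinite between different towers. For $u\neq v$ put
$$d_{uv}:=\min\{d^T_{uv},\ f(u)+f(v)\}.$$
This is a metric, because $f>0$ and $|f(u)-f(v)|\le d^T_{uv}$. Let $p:=2J(1+\ell)$, so that $Kp\le4JK\ell$.

*Satisfiable case:* Use (T1) in each tower. Every hub $k$ then satisfies $r_k+\alpha f(k)\le1/2$. Hence $z^*\le1$.

*Unsatisfiable case:* Consider a network of cost $z$ with at most $Kp$ hubs. In a tower of scale $s$, apply (T2) to the hubs lying in that tower. Let $e$ be the resulting leaf, and let $g$ be the hub to which $e$ is allocated.

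Call the tower *local* if $d_{ge}=d^T_{ge}$. In that case $g$ lies in the tower, with $r_g\ge2s$ if $g$ is a leaf and $r_g\ge3s$ otherwise. Either way,
$$r_g+\alpha f(g)\ge\tfrac12+(1+\alpha)s. \tag{9}$$
If the tower is not local, then $\alpha f(g)\ge1/2-b$ gives
$$r_g\ge f(g)+f(e)\ge\frac{1-b-\beta s}{\alpha}=:L(s). \tag{10}$$

Let $t$ be the largest scale whose two towers are both local, or $t=0$ if there is none. If $t=b$, adding (9) for the two towers gives $z\ge\bar\rho$.

Otherwise some tower of scale $t+b/J$ is not local. For large $J$, (10) gives a hub $g$ with $r_g\ge L(t)-\delta/2$. We claim that
$$z\ge\max\{2L(t),\ \Phi(t)\}-\delta,\qquad\text{where }\Phi(t):=L(t)+1-b+(1+\alpha)t. \tag{11}$$
The first bound follows from $z\ge2r_g$. For $t=0$ it implies the second, since $L(0)\ge1-b$. For $t>0$, one of the two local towers of scale $t$ does not contain $g$. Its hub $g'$ from (9) has $d_{gg'}=f(g)+f(g')$. Hence
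$$z\ge r_g+\left(\tfrac12-b\right)+\tfrac12+(1+\alpha)t,$$
which proves (11).

The affine function $\Phi$ has slope $(\alpha^2+2\alpha-1)/\alpha$.

- If $\alpha\le\sqrt2-1$, then $\Phi(t)\ge\Phi(b)$. Here $L(b)=(2+\alpha)b$, so $\Phi(b)=\bar\rho$.
- If $\alpha>\sqrt2-1$, then $\Phi$ is increasing and $2L$ is non-increasing. At the point $\beta(1-b)/(1+\alpha^2)$, both equal $4(1-b)/(1+\alpha^2)=\bar\rho$. So their maximum is at least $\bar\rho$ everywhere.

In both cases $z\ge\rho(\alpha)-\delta$.

*The case $\alpha=0$:* Take one tower with edges of length $1/2$, put $f\equiv1$ and $p=1+\ell$, and define $d$ as before. Then (T1) gives cost at most 1. Property (T2) gives a radius of at least 1, and hence cost at least $2=\rho(0)$. □

**Corollary 4.3** *Approximation within a constant factor below $\rho(\alpha)$ is also NP-hard*

*(i) if only trips between distinct nodes are counted, and*

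*(ii) for the star problem.*

**Proof:** Use the instances of theorem 4.1 with $K=2$.

*ad (i):* Suppose that a network with $p$ hubs has all trips between distinct nodes of length at most $z$. Promote a farthest spoke of every hub that has one. No trip becomes longer. Twice the new radius of a hub is at most the old trip between the two farthest nodes of its cluster. So we obtain a network with at most $2p$ hubs and cost at most $z$ in the sense of (1). In the unsatisfiable case this forces $z\ge\rho(\alpha)-\delta$. The satisfiable case is unchanged.

*ad (ii):* Add the central node $c$ with $d_{vc}:=f(v)$, which preserves the triangle inequality. In the satisfiable case, all hubs have load at most $1/2$. Since $\alpha f\le1/2$ everywhere, this remains true after promoting nodes until there are exactly $p$ hubs. The diameter is then at most 1.

Conversely, $d_{km}\le d_{kc}+d_{cm}$. So a tree of diameter $z$ yields a network on the original nodes whose trips between distinct nodes have length at most $z$. Now apply the argument for (i). □

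Together with section 2, this proves parts (i)–(iii) of theorem 1.1.

## 5 Lower bounds for small discount factors

We need one more published result.

**Lemma 5.1 (Khot, Minzer, and Safra 2017, 2023)** *For every $\varepsilon>0$, the formula $\varphi$ can be mapped in polynomial time to a graph $\Gamma$ on $\nu$ vertices with the following property. If $\varphi$ is satisfiable, $\Gamma$ has an independent set of size at least $(1-1/\sqrt2-\varepsilon)\nu$. Otherwise, every independent set has size at most $\varepsilon\nu$.*

We use it with the weaker bounds $\nu/4$ and $\nu/100$.

**Theorem 5.2 (Two-radius instances)** *Let $0<\alpha\le3-2\sqrt2$ be rational. It is NP-hard to distinguish instances with $z^*\le2-\alpha+\alpha^2$ from instances with $z^*\ge4$.*

**Remark 5.3** Each vertex of $\Gamma$ receives a block of nodes. In the satisfiable case, a block can be served by about $4N/3$ hubs of a small radius $a$, or by about $N$ hubs of a large radius $b$. The large radius is affordable on an independent set of blocks. In the unsatisfiable case, almost every block needs more than $1.28N$ hubs, even if radii close to $2b$ are allowed.

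**Proof:** Put
$$b:=1-\alpha,\qquad a:=\frac{1-3\alpha}{1-\alpha}<b.$$
The assumption on $\alpha$ gives $\alpha^2-6\alpha+1\ge0$, which is equivalent to $(3-\alpha)a\ge2b$. In particular $a\ge2b/3$, and
$$3a\ge2b+\alpha a,\qquad b+2a\ge2b+\alpha b. \tag{12}$$

*The block:* Take a system $(A,B,E)$ from proposition 3.3 with $\varepsilon=1/1000$, $D$ a multiple of $1000D_0$, and $q=3D/4$. Take also a 2000-hard system $(A',B',E')$ with budget $\ell$. Both are built from $\varphi$. By passing to disjoint copies of each, we arrange that the parameter $N$ of the first system equals $1000\ell$.

The block $G$ has node set $\{o\}\cup A\cup B\cup A'\cup B'\cup(E\times E')$. We call the nodes of $E\times E'$ *leaves*. There are two kinds of edges.

- *Short* edges, of length $a$, join $o$ to all of $A\cup A'$, any two nodes in a group of $B$, adjacent nodes of $A'$ and $B'$, and each leaf $(e,e')$ to the neighbors of $e$ in $B$.
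- *Long* edges, of length $b$, join adjacent nodes of $A$ and $B$, and each leaf $(e,e')$ to the neighbors of $e'$ in $B'$.

Let $d^G$ be the path distance. Define $F(v):=2-s(v)$, where
$$s(v):=\begin{cases}a,&v\in\{o\}\cup A'\cup B,\\ b,&v\in A\cup B',\\ 0,&v\text{ a leaf.}\end{cases}$$
Then $F\ge1+\alpha$. Checking each type of edge, and using $b-a\le a$, gives $|F(u)-F(v)|\le d^G_{uv}$.

*The metric:* Take one block for each vertex of $\Gamma$. For $u\ne v$ put
$$d_{uv}:=\begin{cases}F(u)+F(v)&\text{in adjacent blocks},\\ F(u)+F(v)-(1+\alpha)&\text{in distinct non-adjacent blocks},\\ \min\{d^G_{uv},\ F(u)+F(v)-(1+\alpha)\}&\text{in the same block}.\end{cases}$$
Call a pair *internal* if it lies in one block and $d_{uv}=d^G_{uv}$, and *external* otherwise. We check that $d_{uw}+d_{wv}\ge d_{uv}$.

- If both pairs on the left are internal, use the triangle inequality for $d^G$.
- If both are external, the sum is at least $F(u)+F(v)$, because $F(w)\ge1+\alpha$.
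- If only one is internal, say $(u,w)$, then $u$ and $w$ share a block, and $d_{uw}\ge F(u)-F(w)$ gives the claim.

So $d$ is a metric. Let $p:=1.26\,\nu N$, which is an integer.

*Satisfiable case:* Let $I$ be an independent set of $\Gamma$ with $|I|\ge\nu/4$. In every block, open $o$ and the subset of $A'$ from (Y1). These hubs serve $A$, $A'$ and $B'$ over short edges. The other nodes are served as follows.

- In a block outside $I$, open the set $C\subseteq B$ from (Y2). It serves all leaves over short edges. It also serves all of $B$ over short edges, since it meets every group.
- In a block of $I$, open the subset of $A$ from (Y1) and the subset of $B'$ from (Y2). They serve $B$ and the leaves over long edges.

The number of hubs is at most
$$\nu\left(1+\ell+\varepsilon N+\tfrac34\cdot\tfrac43N+\tfrac14N\right)\le1.253\,\nu N\le p.$$

Every hub $k$ has $r_k\le s(k)$, and $s(k)=a$ for all hubs outside the blocks of $I$. Hence two hubs in adjacent blocks contribute to (1) at most
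$$\beta(a+b)+4\alpha=2-\alpha+\alpha^2.$$
Any other two distinct hubs contribute at most
$$2\beta b+4\alpha-\alpha(1+\alpha)=2-\alpha+\alpha^2.$$
A single hub contributes at most $2b$, which is smaller. Thus $z^*\le2-\alpha+\alpha^2$.

*Unsatisfiable case:* Consider any network of cost less than 4. We show that it has more than $p$ hubs.

All radii are less than 2, whereas an external pair containing a leaf has distance at least 2. So every leaf is allocated to a hub $g$ of its own block, along a path in $G$ of length at most $r_g$.

Call a block *heavy* if it contains a hub $g$ with $r_g+\alpha F(g)\ge2$, and *light* otherwise. Two adjacent heavy blocks would give cost at least 4. The heavy blocks thus form an independent set, and at least $0.99\nu$ blocks are light. Every hub $g$ of a light block satisfies
$$r_g<2-\alpha F(g)=2b+\alpha s(g). \tag{13}$$

Fix a light block with at most $2N$ hubs. Call a node of $B$ *touched* if it is a hub or is adjacent in $G$ to a hub. We prove three statements.

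1. Each leaf is at most two edges away from its hub, along a path that is not of the form leaf–$B'$–leaf.
2. At least $(1-\varepsilon)|B|$ nodes are touched.
3. The block has more than $1.28N$ hubs.

*ad 1:* Suppose that the path from the hub $g$ to the leaf has three or more edges. If $s(g)\le a$, its length is at least $3a$, contrary to (12) and (13). If $s(g)=b$, the path contains a long edge, because no short edge joins $\{o\}\cup A\cup A'\cup B'$ to the rest of the block. Its length is then at least $b+2a$, again a contradiction. A path leaf–$B'$–leaf has length $2b$, which (13) excludes when $g$ is a leaf.

*ad 2:* Since $2N=2000\ell$, some $e'\in E'$ is reached by no hub in $A'\cup B'$. For any $e\in E$, consider the leaf $(e,e')$. By statement 1 and the choice of $e'$, this leaf is either a hub itself or is served by a path of at most two edges that enters it from $B$. In both cases a neighbor of $e$ is touched. So the touched nodes dominate $E$, and (N2) applies.

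*ad 3:* Suppose that $xN$ hubs lie in $A$. By (N1) and statement 2, the other hubs must touch at least $(\exp(-x)-2\varepsilon)DN$ nodes. A hub in $B$ touches $q$ nodes, a leaf touches at most $q+1$, and a hub in $\{o\}\cup A'\cup B'$ touches none. Moreover $1.33\le D/(q+1)\le4/3$. The number of hubs in the block is therefore at least
$$\left(x+1.33\exp(-x)-\tfrac83\varepsilon\right)N\ \ge\ (1+\ln1.33-0.003)N\ >\ 1.28N.$$

Light blocks with more than $2N$ hubs satisfy statement 3 trivially. The network thus has at least $0.99\cdot1.28\,\nu N=1.2672\,\nu N>p$ hubs. Hence $z^*\ge4$. □

Theorems 2.3 and 5.2 give part (iv) of theorem 1.1 for $\alpha>0$. The case $\alpha=0$ follows from part (iii).
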